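# Generic Boundedness of Control Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control Koopman operator of a system $x_+=f(x,u)$ sends an observable $y$ to $y\circ f$. Nonparametric regression of this operator is formulated under the assumption that it is bounded between $L^2$ spaces. We determine when a typical smooth system satisfies this assumption. With $n_x$ states, $n_u$ inputs and measures comparable to Lebesgue measure, the operator is bounded on an open dense set of systems if and only if
$$n_x<2n_u^2-n_u .$$
The threshold is the same for control-affine systems. When the inequality fails, an explicit contracting bilinear system has an unbounded operator, and so do all its small perturbations. The main step is to prove that non-rational complete intersection singularities of dimension $m$ first occur in codimension $2m^2$. We also show that the squared operator norm is the best constant for transferring the regression risk from one time step to the next.

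**Index Terms:** Koopman operators, nonlinear control systems, generic properties, rational singularities, kernel methods.

## I. Introduction

Operator models replace nonlinear dynamics by a linear map on observables. For systems with inputs, Bevanda et al. [1] take this map to be the *control Koopman operator*, from square-integrable functions of the state to square-integrable functions of state and input. Their Assumption 1 is that it is bounded.

Remark 1 of [1] argues that boundedness follows from Lipschitz continuity, compactness and local invertibility almost everywhere. These conditions do not suffice, as $x_+=xu$ shows (Section VI). Yet inputs can also help: composition with $x\mapsto x^2$ is unbounded, while composition with $(x,u)\mapsto (x^2+u)/2$ is bounded. We therefore ask: *how many inputs does a typical system need for its control Koopman operator to be bounded?*

*Boundedness of Koopman operators.* A composition operator is bounded on $L^2$ exactly when the transported measure has a bounded density [2]; see [3] for a recent treatment of Koopman operators. Bounds of the same kind are assumed in reinforcement learning under the name concentrability [4]. The bound holds if $f$ has no critical points, which covers sampled flows of differential equations. General discrete-time systems, however, can have critical points that no small perturbation removes.

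*Images of measures under singular maps.* Aizenbud and Avni [5] proved that a flat polynomial map whose fibres have rational singularities produces continuous densities over $p$-adic fields. Reiser [6] proved the real version. Glazer, Hendel and Sodin [7] bound the integrability exponent of the density for analytic maps. These are the closest results (Table I). They concern a given map, and do not say in which dimensions a generic map has a bounded density.

**Table I.** Results on the transported density.

| Approach | Maps | Hypothesis | Density |
|---|---|---|---|
| Implicit function theorem | smooth | no critical points | bounded |
| Morse lemma | generic smooth | $n_x=1$, $n_u\ge2$ | bounded |
| [6], after [5] | polynomial | flat, rational fibre singularities | bounded |
| [7] | analytic | locally dominant | in $L^{1+\epsilon}$ |
| **This paper** | generic smooth | $n_x<2n_u^2-n_u$ (sharp) | bounded |

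*Our approach.* As in Mather's determination of the nice dimensions [8], we compute the codimension of the harmful Taylor expansions. Write $m=n_u$. The Jacobian of $f$ has corank $c$ in codimension $c(m+c)$. At such a point the predecessor set $f^{-1}(x_+)$ is, to leading order, cut out by $c$ quadrics in $m+c$ variables. For nondegenerate quadrics, a shell of radius $\epsilon$ contributes about $\epsilon^{m-c}$ to the density. This suggests that failure starts at $c=m$, in codimension $2m^2$.

The difficulty is to exclude all degenerate singularities of smaller corank, in every dimension. We use the minimal exponent [9] and an induction that slices each component of the harmful set at a simple point. The slicing is similar in spirit to Draisma's shift argument [10].

*Contribution.* We prove the codimension formula (Theorem 1). For $m=1,2$ its extremal singularities are classical: the node and the simple elliptic singularity of degree four [11]. To our knowledge the general formula is new. We deduce generic boundedness below the threshold (Theorem 2), prove robust unboundedness at and above it (Theorem 3), and give the consequence for regression (Proposition 1).

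*Notation.* Put $d=n_x\geq1$, $m=n_u\ge1$, $n=d+m$, $T(s)=s(s+1)/2$ and $a_+=\max(a,0)$. Fix an integer $K\ge4$, and write $a\succeq b$ for $a\ge\min(b,K-2)$. The space $\mathcal P_s^D$ consists of the complex polynomials in $s$ variables whose monomials have degrees between $D$ and $K$. The *jet* of a map at a point is its Taylor polynomial of degree $K$ without the constant term. It lies in $J_{m,d}=(\mathcal P^1_{d+m})^d$. Closed subsets of these spaces are Zariski closed.

*Organization.* Section II states the problem and the results we quote. Section III counts singularities. Sections IV and V treat the two sides of the threshold. Section VI gives consequences and examples, and Section VII concludes. The Appendix verifies three elementary inequalities.

## II. Preliminaries and Problem Statement

### A. Systems and Operators

Let $\mathbb X\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^m$ be compact convex sets with nonempty interior, and let $\mathbb Z=\mathbb X\times\mathbb U$. Let $\mathscr S$ be the set of maps $f:\mathbb Z\to\mathbb X$ that extend smoothly to $\mathbb R^n$, with the $C^\infty$ topology. Let $\mathscr S^{\rm ca}\subset\mathscr S$ consist of the control-affine maps $f_0(x)+g(x)u$.

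**Assumption 1.** The probability measures $\mu$ on $\mathbb X$ and $\nu$ on $\mathbb Z$ have Lebesgue densities bounded above and below by positive constants.

**Definition 1** ([1]). The control Koopman operator is $\mathcal Gy=y\circ f$, regarded as a map $L^2_\mu\to L^2_\nu$.

Since $\|\mathcal Gy\|^2=\int y^2\,\mathrm d(f_*\nu)$, we have
$$\|\mathcal G\|^2=\left\|\frac{\mathrm d(f_*\nu)}{\mathrm d\mu}\right\|_\infty ,\tag{1}$$
with both sides infinite if the density does not exist. Thus $\mathcal G$ is bounded exactly when $f$ maps Lebesgue measure on $\mathbb Z$ to a measure with bounded density.

### B. Singularities of Predecessor Sets

*Minimal exponents.* Let $h\neq0$ be a complex polynomial with $h(0)=0$ and local Bernstein–Sato polynomial $b_h$. Its minimal exponent $\alpha(h)\in(0,\infty]$ is the negative of the largest root of $b_h(s)/(s+1)$. Set $\alpha(0)=0$. We use only the following properties.

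**(F1)** ([9], [13]) The exponent is unchanged by local coordinate changes, multiplication by units and the addition of unused variables. It is infinite if $Dh(0)\ne0$, and $\min(\alpha,1)$ is the log canonical threshold. For $D\ge2$,
$$\alpha(w^D)=1/D,\qquad \alpha(\lambda w^2)=\tfrac12,\qquad \alpha(\lambda w)=\alpha(\lambda w_1w_2)=1 .$$

**(F2)** ([13, Thm. E], [9, Thm. 1.2]) In any finite-dimensional space of polynomials vanishing at $0$, the set $\{\alpha\le\beta\}$ is closed.

**(F3)** ([12, Thm. 0.8]) If $p$ is homogeneous and $h$ involves only other variables, then $\alpha(p+h)=\alpha(p)+\alpha(h)$.

For $P\in J_{m,d}$ and $\ell\in\mathbb C^d\setminus\{0\}$, let $\alpha_\ell(P)$ be the minimal exponent of $(\ell+\lambda)\cdot P(z)$ in the variables $(\lambda,z)$. Define
$$\mathcal N_{m,d}=\{P\in J_{m,d}:\ \alpha_\ell(P)\le d\text{ for some }\ell\ne0\}.$$
By (F2), this set is the projection of a closed subset of $\mathbb P^{d-1}\times J_{m,d}$, so it is closed. It is invariant under linear changes of coordinates in source and target.

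**(F4)** ([9, Thm. 1.1, Cor. 1.7]) If $P^{-1}(0)$ has dimension $m$ at the origin, then it has a rational singularity there if and only if $P\notin\mathcal N_{m,d}$. Smooth points count as rational.

*Densities.* We combine Elkik's openness theorem [14] with [6, Thm. 1.11].

**(F5)** Let $\Psi:\mathbb R^{a+b}\to\mathbb R^b$ be polynomial. Suppose that its complex fibre through the origin has dimension $a$ and a rational singularity there. Then $\Psi$ maps Lebesgue measure on some neighbourhood of the origin to a measure with bounded density.

*Finite determinacy.* The Tjurina number of $P$ is
$$\tau(P)=\dim\ \mathbb C[[z]]^d\big/\langle \partial_iP,\ P_je_l\rangle ,\tag{2}$$
where the $e_l$ are the standard basis vectors. If it is finite, $P^{-1}(0)$ has dimension $m$ at the origin.

**(F6)** (Tougeron; see [15]) The condition $\tau>\tau_0$ is a closed condition on the terms of degree at most $\tau_0+1$. Its codimension tends to infinity with $\tau_0$.

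**(F7)** (Contact determinacy and versality; see [15], [16]) Given $\tau_0$, the following holds for large $K$. Let $F(v,\eta)$ be a smooth real germ with $F(0,0)=0$, and suppose that the jet $P$ of $F(\cdot,0)$ has $\tau(P)\le\tau_0$. Put $\mathbf P(v,\theta)=P(v)+\sum_i\theta_ib_i(v)$, where the real polynomial maps $b_i$ span the quotient in (2). Then, near the origin,
$$F(v,\eta)=A(v,\eta)\,\mathbf P\big(\Phi(v,\eta),\theta(\eta)\big).$$
Here $A,\Phi,\theta$ are smooth, the matrices $A$ and $\partial_v\Phi$ are invertible, $\Phi(0,0)=0$ and $\theta(0)=0$.

### C. Problem Statement

We seek all pairs $(d,m)$ for which $\mathcal G$ is bounded on an open dense subset of

1. the class $\mathscr S$ of smooth systems;
2. the class $\mathscr S^{\rm ca}$ of control-affine systems.

## III. Counting Non-Rational Singularities

### A. Slicing Invariant Sets

**Lemma 1.** Let a connected algebraic group act linearly on a finite-dimensional complex vector space $V$. Let $Y$ be an irreducible component of a closed invariant set.

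1. $Y$ contains the orbit closure of each of its points.
2. Let $p\in Y$, let $V'\subset V$ be a subspace, and suppose that $Y\cap(p+V')\subset p+Z'$ with $Z'\subset V'$ closed. Then $\operatorname{codim}_VY\ge\operatorname{codim}_{V'}Z'$.

*Proof.* A connected group preserves each component, which gives 1). The intersection in 2) is nonempty, so its dimension is at least $\dim Y+\dim V'-\dim V$. ∎

We say that a point *degenerates* to the points of its orbit closure, and we call an application of 2) *slicing at $p$*. Our groups consist of scalar multiplications and linear changes of blocks of variables. Singular linear substitutions within a block are then degenerations. So is passage to the terms of lowest or highest degree in a block.

### B. One Function

Let $\kappa(s,\beta)$ be the codimension of $\{\alpha\le\beta\}$ in $\mathcal P_s^3$, and put
$$\omega(e)=\tfrac23\,e(e+1)(e+2).$$

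**Lemma 2.** If $\beta\ge0$ and $e=s-3\beta>0$, then $\kappa(s,\beta)\succeq\lfloor\omega(e)\rfloor+1$.

*Proof.* We first prove a claim by induction on $s\ge0$. For $3\le D\le K$ and $\beta\geq0$ there are $D_1,\dots,D_s\in\{D,\dots,K,\infty\}$ with $\sum_i1/D_i\le\beta$ and
$$\operatorname{codim}_{\mathcal P_s^D}\{\alpha\le\beta\}\ \ge\ \sum_{j=D}^K\binom{p_j+j-1}{j},\qquad p_j=\#\{i:D_i>j\}.\tag{3}$$

Let $Y$ be a component of largest dimension. If $Y=\{0\}$, take every $D_i=\infty$. Otherwise let $D_1$ be the least order of vanishing of an element of $Y$. The inclusion $Y\subset\mathcal P_s^{D_1}$ accounts for $\sum_{D\le j<D_1}\binom{s+j-1}{j}$ conditions.

An element of order $D_1$ degenerates to $w_1^{D_1}$, so $\beta\ge1/D_1$. Inside $\mathcal P_s^{D_1}$, slice at this point with the polynomials in $w_2,\dots,w_s$. By (F3), the slice lies in $\{\alpha\le\beta-1/D_1\}\subset\mathcal P_{s-1}^{D_1}$. Induction supplies $D_2,\dots,D_s\ge D_1$ and proves (3).

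Now take $D=3$. If some $D_i$ is infinite, the sum in (3) is at least $K-2$. Otherwise $p_j=0$ for $j\ge K$. The weights $\sigma_j=3/(j(j+1))$, $j\ge3$, sum to one and are at most $1/4$. They satisfy
$$\sum_j\sigma_jp_j=\sum_i\Big(1-\frac3{D_i}\Big)\ge e .$$
Also $\binom{p+j-1}{j}\ge\binom{p+2}{3}=\omega(p)/4$. Hence
$$\kappa(s,\beta)\ge\sum_j\sigma_j\,\omega(p_j)>\omega(e).$$
The last step is Jensen's inequality for the increasing, strictly convex function $\omega$ on $[0,\infty)$. It is strict because $(p_j)$ has positive mean and is eventually zero. ∎

### C. Linear Systems of Functions

Let $W_{k,s}$ be the space of polynomials
$$h=h_0(w)+\sum_{j=1}^k\lambda_jh_j(w),\qquad h_0\in\mathcal P_s^3,\quad h_1,\dots,h_k\in\mathcal P_s^2,\tag{4}$$
with the action of $\mathbb C^*\times GL_k\times GL_s$. Let $Q_j$ be the quadratic part of $h_j$. Each $h$ degenerates to $h_0$, to every $\lambda_1h_j$ with $j\geq1$, and to $\lambda_1Q$ for every $Q$ in the span of the $Q_j$.

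**Lemma 3.** Fix an integer $\delta\ge1$. For integers $k\ge0$ and $0\le r\le2k+2$, let $Z(k,r)=\{\alpha\le r/2\}\subset W_{k,\delta+r}$. Then
$$\operatorname{codim}Z(k,r)\succeq B(k,r):=(3\delta+1)k+2\delta^2+3\delta-T(\delta+r)+\tfrac18(\delta-2r)_+^2 .$$

*Proof.* We use induction on $r$. Put $s=\delta+r$ and $\kappa=\kappa(s,r/2)$, and let $Y$ be a component of $Z(k,r)$.

*Case $r=0$.* Here $Y=\{0\}$, which has codimension at least $K-2$.

*Case $r=1$.* If some $Q_j$ is nonzero somewhere on $Y$, then $\lambda_1w_1^2\in Y$. Slice there with the polynomials (4) in the remaining variables. By (F3), $\operatorname{codim}Y\ge\operatorname{codim}Z(k-1,0)\ge K-2$.

Otherwise all $Q_j$ vanish on $Y$. The polynomials $\lambda_1h_j$ and $h_j$ have the same log canonical threshold. Thus the degenerations above give $\alpha(h_j)\le\frac12$ for $0\le j\le k$, and
$$\operatorname{codim}Y\ge k\,(T(\delta+1)+\kappa)+\kappa .$$
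By (A1) in the Appendix, $\kappa\succeq B(0,1)\ge2$. Since $T(\delta+1)+2\ge3\delta+1$, the bound follows.

*Case $r\ge2$, and some combination of the $Q_j$ has rank at least two somewhere on $Y$.* Then $\lambda_1w_1w_2\in Y$. Slicing there gives $\operatorname{codim}Y\ge\operatorname{codim}Z(k-1,r-2)$. With $t=\delta-2r$,
$$B(k,r)-B(k-1,r-2)=t+2+\tfrac18t_+^2-\tfrac18(t+4)_+^2 .$$
This equals $0$ for $t\ge0$, $-t^2/8$ for $-4\le t\le0$, and $t+2$ for $t\le-4$. It is never positive, so induction applies.

*Case $r\ge2$, and all such combinations have rank at most one.* On $Y$ we have $\alpha(h_0)\le r/2$. If $k=0$, then $r=2$, and (A2) gives $\operatorname{codim}Y\ge\kappa\succeq B(0,2)$.

If $k\ge1$, the $Q_j$ are multiples of a single square. Such tuples form a set of dimension $k+s-1$, so
$$\operatorname{codim}Y\ge\kappa+k\,(T(s)-1)-s+1 .$$
Since $T(s)-1\ge T(\delta+2)-1\ge3\delta+1$, it suffices to compare this expression with $B(k,r)$ at $k=1$. That comparison is (A3). ∎

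### D. The Codimension

Adding regular equations does not change a singularity. More precisely, let $P(z',z'')=(z',R(z''))$ with $z'\in\mathbb C^{d-c}$ and $R\in J_{m,c}$. Then
$$P\in\mathcal N_{m,d}\iff R\in\mathcal N_{m,c},\qquad \tau(P)=\tau(R).\tag{5}$$
Indeed, for $\ell=(\ell',\ell'')$ the exponent $\alpha_\ell(P)$ is infinite unless $\ell'=0$. In that case it equals $d-c+\alpha_{\ell''}(R)$ by (F3). The second identity follows directly from (2).

**Theorem 1** (Codimension of non-rational singularities). If $K\ge2m^2+2$, then
$$\operatorname{codim}\mathcal N_{m,d}\ge2m^2,$$
with equality whenever $d\ge m$.

*Proof.* Let $Y$ be a component, and let $d-c$ be the largest rank of $DP(0)$ on $Y$. Submersions lie outside $\mathcal N_{m,d}$, so $c\ge1$. An element of largest rank degenerates to $(z',0)$.

Slice there with the maps $(0,R(z''))$, $R\in J_{m,c}$. Maximality of the rank forces $DR(0)=0$, and (5) forces $R\in\mathcal N_{m,c}$. Therefore
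$$\operatorname{codim}Y\ge c(m+c)+\operatorname{codim}_V(\mathcal N_{m,c}\cap V),\qquad V=(\mathcal P^2_{m+c})^c .\tag{6}$$
If $c\ge m$, the lower bound follows. Otherwise put $\delta=m-c$ and $k=c-1$.

The set $\mathcal N_{m,c}\cap V$ is the union over $[\ell]\in\mathbb P^k$ of the mutually isomorphic sets $\{\alpha_\ell\le c\}$. Its codimension is therefore at least that of one of them, minus $k$. Take $\ell$ to be the first basis vector and write $R=(h_0,\dots,h_k)$. After dividing by a unit and changing the coordinates $\lambda$, this set becomes
$$Z'=\Big\{R\in V:\ \alpha\Big(h_0+\sum_{j=1}^k\lambda_jh_j\Big)\le c\Big\}.$$

Take a largest component of $Z'$, and let $\rho$ be the largest rank of the quadratic part of $h_0$ on it. This component contains the point with $h_0=z_1^2+\dots+z_\rho^2$ and all other $h_j=0$. Hence $r=2c-\rho$ lies between $0$ and $2k+2$.

Slice at that point with the tuples in the other $m+c-\rho=\delta+r$ variables. By maximality of $\rho$, the quadratic part added to $h_0$ vanishes. By (F3), the added tuple then lies in $Z(k,r)$. Lemma 3 gives
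$$\operatorname{codim}Z'\succeq T(\delta+r)+B(k,r)\ge(3\delta+1)k+2\delta^2+3\delta .$$
Insert this in (6), noting that $c(m+c)\ge k$:
$$\operatorname{codim}Y\succeq c(2c+\delta)+3\delta(c-1)+2\delta^2+3\delta=2(c+\delta)^2=2m^2 .$$
Since $K-2\ge2m^2$, the lower bound is proved.

For $d\ge m$, the jets of corank $m$ form a set of codimension $2m^2$. A general such jet defines a complete intersection of $m$ equations of order two in a smooth variety of dimension $2m$. This singularity is not rational [9, Thm. 1.2(iii), Cor. 1.7], so equality holds. ∎

## IV. Bounded Control Koopman Operators

Choose $\tau_0\ge2$ so that $\{\tau>\tau_0\}$ has codimension at least $2m^2$ in $J_{t,b}$ for all $1\le t\le m$ and $1\le b\le d$. Then choose $K$ large enough for (F6), (F7) and Theorem 1 in all these dimensions. The closed sets
$$\Sigma_{t,b}=\mathcal N_{t,b}\cup\{\tau>\tau_0\}$$
satisfy
$$\operatorname{codim}\Sigma_{t,b}\ge2t^2.\tag{7}$$

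**Definition 2.** A jet $P\in J_{m,d}$ is *wild* if $P\circ E\in\Sigma_{t,d}$ for all $1\le t\le m$ and all linear maps $E:\mathbb C^{d+t}\to\mathbb C^n$.

The wild jets form a closed invariant subset $\mathcal W\subset\Sigma_{m,d}$, which contains no submersion.

### A. From Jets to Densities

**Lemma 4.** If the jet of a smooth map $F:\mathbb R^n\to\mathbb R^d$ at $z_0$ is not wild, then $F$ maps Lebesgue measure on some neighbourhood of $z_0$ to a measure with bounded density.

*Proof.* Take $z_0=0$ and $F(0)=0$. For some $t$, the maps $E$ violating Definition 2 form a nonempty Zariski open set. That set contains a real injective map. Hence there are linear coordinates $z=(v,v')$, with $v\in\mathbb R^{d+t}$, in which the jet $P$ of $F(\cdot,0)$ lies outside $\Sigma_{t,d}$.

Let $\mathbf P$ be as in (F7). The fibre of $\Psi(v,\theta)=(\mathbf P(v,\theta),\theta)$ through the origin is $P^{-1}(0)$. By (F4) and (F5), $\Psi$ produces a bounded density from some box $|v|,|\theta|\le a$.

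Fix $|\theta|<a$ and $\epsilon>0$. Choose a ball $\Theta$ about $\theta$, inside this range, so small that $|\mathbf P(v,\theta')-\mathbf P(v,\theta)|\le\epsilon$ for $|v|\le a$ and $\theta'\in\Theta$. Apply the density bound to $\{|y|\le2\epsilon\}\times\Theta$ and divide by $\operatorname{vol}\Theta$. This gives
$$\operatorname{vol}\{|v|\le a:\ |\mathbf P(v,\theta)|\le\epsilon\}\le C\epsilon^d,\tag{8}$$
with $C$ independent of $\theta$ and $\epsilon$.

Now apply (F7) to $F(v,v')-y$, with parameter $\eta=(v',y)$. The matrices $A$ and $\partial_v\Phi$ have bounded inverses near the origin. Changing variables in (8) and integrating over $v'$, we obtain a neighbourhood $O$ of the origin with
$$\operatorname{vol}\{z\in O:\ |F(z)-y|\le\epsilon\}\le C'\epsilon^d$$
for all small $y$ and all $\epsilon>0$. Shrink $O$ so that this covers every $y\in F(\overline O)$. The image measure of every ball is then at most a constant times its volume. ∎

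### B. Control-Affine Jets

Control-affine systems are not generic in $\mathscr S$, so they need their own count. Let $J^{\rm ca}\subset J_{m,d}$ be the subspace of jets affine in $u$.

**Lemma 5.** If $d\ge2$ and $n<2m^2$, then $\mathcal W\cap J^{\rm ca}$ has codimension greater than $n$ in $J^{\rm ca}$.

*Proof.* Note that $m\ge2$. We use separate linear changes of $x$, of $u$ and of the target. Let $Y$ be a component, and let $t$ be the largest rank of $\partial_uP(0)$ on $Y$. Put $a=m-t$ and $b=d-t$, so that $n=a+b+2t$. Since $Y$ contains no submersion, $b\ge1$.

If $t=0$, then $\partial_uP(0)=0$ and $\det\partial_xP(0)=0$ on $Y$. This gives codimension at least $md+1>n$.

Let $t\ge1$ and split $u=(u'',u')$ with $u''\in\mathbb C^t$. Setting $x=0$ shows that $Y$ contains $(u'',0)$. Slice there with the maps $(0,R(x)+S(x)u')$. Maximality of $t$ forces $S(0)=0$, which is $ab$ conditions.

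If $t\ge2$, restriction to $u'=0$ and (5) give $R\in\Sigma_{t,b}$. By (7), $\operatorname{codim}Y\ge ab+2t^2$. For $a=0$ this is $2m^2>n$. For $a\ge1$ it is at least $(a+b-1)+(2t+4)>n$.

If $t=1$, then $a\ge1$ and $ab+4>n$. It therefore suffices to show that wildness has codimension at least four among the pairs $(R,S)$ with $S(0)=0$. Take a component of that set, and let $c\ge1$ be the least corank of the $b\times(b+1)$ matrix $DR(0)$ on it. If $c\ge2$, its codimension is at least $c(c+1)\ge6$.

If $c=1$, slice at $R=(x_1,\dots,x_{b-1},0)$, $S=0$, by adding $q(\xi)+l(\xi)u'_1$ to the last component. Here $\xi=(x_b,x_{b+1})$, $q\in\mathcal P_2^1$ and $l$ is linear. Minimality of $c$ forces $Dq(0)=0$, which is two conditions.

Suppose $l\ne0$, and choose coordinates with $l=\xi_1$. A shift of $u_1'$ turns the last component into $\xi_1u'_1+q(0,\xi_2)$. If $q(0,\xi_2)$ has order two or three, this function has $\alpha\ge4/3$ and $\tau\le2$, so the jet is not wild by (5). Thus either $l=0$, or the quadratic and cubic parts of $q$ both vanish on $\ker l$. Each alternative imposes two more conditions. ∎

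### C. Generic Boundedness

**Theorem 2** (Generic boundedness). Let Assumption 1 hold and let $n_x<2n_u^2-n_u$. Then $\mathcal G$ is bounded on an open dense subset of $\mathscr S$, and on an open dense subset of $\mathscr S^{\rm ca}$.

*Proof.* The hypothesis says that $n<2m^2$. Consider the systems with no wild jet at any point of $\mathbb Z$. They form an open set, since $\mathcal W$ is closed and $\mathbb Z$ is compact. Their operators are bounded by Lemma 4, compactness and (1).

To prove density, replace $f$ by $(1-\epsilon)f+\epsilon\bar x$, with $\bar x$ interior to $\mathbb X$. Small perturbations then still map into $\mathbb X$. For control-affine systems with $d=1$, adding almost any constant vector to the curve $g:\mathbb X\to\mathbb R^m$ makes it nowhere zero. The system is then a submersion.

In the other cases let $J$ denote the real points of $J_{m,d}$ or $J^{\rm ca}$, according to the class. By (7) or Lemma 5, $\mathcal W\cap J$ is a finite union of manifolds of dimension less than $\dim J-n$.

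For each $z$, sending $p\in J$ to the jet of $f+p$ at $z$ is an affine bijection of $J$, and its inverse depends smoothly on $z$. The polynomials $p$ for which $f+p$ has a wild jet therefore lie in a smooth image of $\mathbb R^n\times(\mathcal W\cap J)$. That image has measure zero in $J$. So almost every small $p$ gives a system without wild jets. ∎

## V. Robustly Unbounded Control Koopman Operators

Let $d\ge2m^2-m$. Split the state into a vector $\xi\in\mathbb R^m$, two $m\times m$ matrices $M,N$ with zero diagonal, and a remainder $\zeta$. The first three blocks use exactly $2m^2-m$ coordinates. With $\odot$ the componentwise product, define
$$F^\star(x,u)=\big(\xi\odot u+M\xi+Nu,\ M,\ N,\ \zeta\big).\tag{9}$$
Fix an interior point $(\bar x,\bar u)$ of $\mathbb Z$ and put $f^\star(x,u)=\bar x+\gamma F^\star(x-\bar x,u-\bar u)$. For small $\gamma>0$, this system lies in $\mathscr S^{\rm ca}$ and is a contraction in $x$. Its state Jacobian is invertible almost everywhere on $\mathbb Z$.

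**Theorem 3** (Sharpness). Let Assumption 1 hold and let $n_x\ge2n_u^2-n_u$. Then $\mathcal G$ is unbounded for every $f\in\mathscr S$ in some $C^2$-neighbourhood of $f^\star$.

*Proof.* Undo the translation and scaling, and let $F$ be smooth and $C^2$-close to $F^\star$ near the origin. Put $w=(\xi,u)\in\mathbb R^{2m}$, and use the last $d-m$ components of $F$ as the remaining coordinates $a$. This coordinate change is $C^2$-close to the identity. On a fixed smaller neighbourhood we get
$$F(w,a)=(\Phi(w,a),a),$$
where $\Phi$ is $C^2$-close to the first block $\Phi^\star$ of (9).

The derivative
$$\partial_w\Phi^\star=\big[\operatorname{diag}(u)+M,\ \ \operatorname{diag}(\xi)+N\big]$$
is a linear isomorphism from the variables $(w,M,N)$ onto $\mathbb R^{m\times2m}$. Hence the $C^1$-close map $\partial_w\Phi$ has a zero $(w_0,a_0)$ near the origin. There,
$$\Phi(w_0+w,a_0)=y_0+Q(w)+O(|w|^3),$$
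with $Q$ quadratic and close to $\xi\odot u$. The latter has a regular zero at $\xi=0$, $u=(1,\dots,1)$. Thus $Q$ has a regular zero $w_*\ne0$.

Choose a closed ball about $w_*$ on which $Q$ is a submersion and whose dilates by $2^{-j}$, $j\ge0$, are disjoint. Let $\chi$ be smooth and supported in it, with $0\le\chi\le1$ and $\chi(w_*)=1$. For $S$ that is $C^1$-close to $Q$ on this ball, put
$$I(S)=\int_{S^{-1}(0)}\frac{\chi}{\sqrt{\det(DS\,DS^\top)}}\,\mathrm d\mathcal H^m,$$
where $\mathcal H^m$ is surface measure. By the coarea formula, $I(S)$ is the density of $S_*(\chi\,\mathrm dw)$ at zero. It is continuous in $S$ by the implicit function theorem, and $I(Q)>0$.

The maps $Q_j(w)=4^j\big(\Phi(w_0+2^{-j}w,a_0)-y_0\big)$ converge to $Q$ in $C^1$. So, for large $j$, the image under $F$ of $\chi(2^j(w-w_0))\,\mathrm dw\,\mathrm da$ has a continuous density near $(y_0,a_0)$. Its value at that point is
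$$2^{-2mj}\cdot4^{mj}\,I(Q_j)=I(Q_j)\longrightarrow I(Q).$$
The cutoffs have disjoint supports. Summing $L$ of them shows that the image of Lebesgue measure dominates $\frac12LI(Q)$ times Lebesgue measure on some neighbourhood of $(y_0,a_0)$. Since $L$ is arbitrary, (1) is infinite. ∎

## VI. Consequences and Examples

### A. Transfer of the Regression Risk

Let $\nu=\mu\otimes\pi$. Run the system from $x_0\sim\mu$ with independent inputs of law $\pi$, and put $z_k=(x_k,u_k)$. Let $\mathcal H_X\neq\{0\}$ and $\mathcal H_Z$ be reproducing kernel Hilbert spaces with continuous feature maps $\phi_X$ and $\phi_Z$. For a Hilbert–Schmidt model $G:\mathcal H_X\to\mathcal H_Z$, define
$$R_k(G)=\mathbb E\,\|\phi_X(f(z_k))-G^*\phi_Z(z_k)\|^2 .$$
The regression in [1] minimizes $R_0$. The quantity $R_k$ is the error the same model makes at step $k$ of a trajectory.

**Proposition 1.** If $\mathcal G$ is bounded, then $R_k(G)\le\|\mathcal G\|^{2k}R_0(G)$. If $\mathcal H_Z$ is dense in $C(\mathbb Z)$, then for every $\epsilon>0$,
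$$\sup\left\{\frac{R_1(G)}{R_0(G)}:\ G\text{ of finite rank},\ 0<R_0(G)<\epsilon\right\}=\|\mathcal G\|^2\in[1,\infty].$$

*Proof.* By (1) and induction, the law of $x_k$ is at most $\|\mathcal G\|^{2k}\mu$. This gives the upper bounds.

For finite-rank $G$, the maps $G^*\phi_Z(\cdot)$ are dense in $C(\mathbb Z,\mathcal H_X)$. The residual can therefore approximate $\psi(x)h$ uniformly, for any nonzero $\psi\in C(\mathbb X)$ and any unit vector $h$. The ratio of risks then tends to $\int\psi^2\,\mathrm d(f_*\nu)\big/\int\psi^2\,\mathrm d\mu$. Its supremum over $\psi$ is (1), and scaling $\psi$ ensures $R_0<\epsilon$. ∎

Below the threshold, the training risk thus controls every later risk linearly for a generic system. For the systems of Theorem 3 and a universal kernel, no such bound holds uniformly over models, even for the next step.

**Remark 1** (Scope). Choosing $\mu=f_*\nu$ always makes $\mathcal G$ an isometry. That choice depends on the unknown system and does not compare successive risks. The one-step approximation results of [1] are unaffected by Theorem 3: the restriction of $\mathcal G$ to $\mathcal H_X$ always has finite squared Hilbert–Schmidt norm $\mathbb E\|\phi_X(f(z_0))\|^2$.

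### B. Examples

*One input.* For $d=m=1$, the map (9) is $x_+=xu$. With uniform measures on $[-1,1]$, the density in (1) is $\log(1/|x_+|)$. By Theorem 3, one input does not give generic boundedness in any state dimension.

*Several inputs.* Table II lists the exact range. The number of inputs needed grows like $\sqrt{n_x/2}$. For $n_x=5535$, the size of the fluid example in [1], it is $53$.

**Table II.** Largest state dimension with generic boundedness.

| $n_u$ | 1 | 2 | 3 | 4 | 5 | 10 | 53 |
|---|---|---|---|---|---|---|---|
| $n_x$ | none | 5 | 14 | 27 | 44 | 189 | 5564 |

## VII. Conclusion

The control Koopman operator of a generic smooth system, general or control-affine, is bounded exactly when $n_x<2n_u^2-n_u$. The first obstruction that perturbation cannot remove is a predecessor set modelled on $n_u$ quadrics in $2n_u$ variables. At and beyond the threshold, boundedness has to be justified by structure in the system, such as a nonsingular state Jacobian.

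## Appendix

*Inequalities used in Lemma 3.* We apply Lemma 2 with $s=\delta+r$ and $\beta=r/2$. Then $e=\delta-r/2$ and $\omega(e)=\frac23e^3+2e^2+\frac43e$.

**(A1)** $\kappa(\delta+1,\tfrac12)\succeq B(0,1)\ge2$.

For $\delta=1$ we have $B(0,1)=2$ and $\lfloor\omega(\frac12)\rfloor+1=2$. For $\delta=2+j$ with $j\ge0$,
$$B(0,1)=\tfrac{13}8j^2+\tfrac{15}2j+8<\tfrac23j^3+5j^2+\tfrac{71}6j+\tfrac{35}4=\omega(e).$$

**(A2)** $\kappa(\delta+2,1)\succeq B(0,2)$.

Here $e=\delta-1$ and
$$B(0,2)=\tfrac32e^2+\tfrac72e-1+\tfrac18(e-3)_+^2 .$$
This is $-1$ for $e=0$ and $4=\omega(1)$ for $e=1$. For $e\ge2$,
$$\omega(e)-B(0,2)\ge\tfrac23e^3+\tfrac38e^2-\tfrac{13}6e+1>0 .$$

**(A3)** For $r\ge2$, $\ \kappa(s,r/2)\succeq\Delta:=B(1,r)-T(s)+s$.

We have
$$\Delta=2\delta^2+6\delta+1-s^2+\tfrac18(\delta-2r)_+^2 .$$
If $e\le0$, then $s\ge3\delta$ and $\Delta\le-(7\delta+1)(\delta-1)\le0$. If $e>0$, rewrite this as
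$$\Delta=e^2+(6-r)e+1+3r-\tfrac74r^2+\tfrac18\big(e-\tfrac32r\big)_+^2 .$$
There are three cases.

- For $r=2$ and $e=1$, we have $\Delta=5=\lfloor\omega(1)\rfloor+1$.
- For $r=2$ and $e\ge2$, we have $\omega(e)-\Delta\ge e\big(\frac23e^2+\frac78e-\frac83\big)>0$.
- For $r\ge3$, we have $\Delta\le\frac98e^2+3e-\frac{23}4$, so $\omega(e)-\Delta\ge\frac78e^2-\frac53e+\frac{23}4>0$.
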